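# Fully Grown Generative Trees Are Consistent When Features Are Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Decision Trees (GeDTs) and Generative Forests (GeFs) equip tree classifiers with a joint density and treat missing features by marginalisation. They are known to be consistent when the leaves shrink and number $o(n/\log n)$, which rules out fully grown trees. In this paper, we replace the bound on the number of leaves by two weaker conditions on their geometry: few leaves are tiny, and two small leaves that answer the same query rarely have comparable widths. The resulting theorem holds for every axis-aligned learner, however it uses the labels, and allows one sample per leaf. We verify its conditions, for every data density, for a family of randomised greedy learners that includes totally randomised trees. A *single* such tree, which interpolates the training labels, is $l_1$-consistent and Bayes consistent as soon as one feature is missing. A growing mixture of such trees is also consistent for the complete joint density. A counterexample shows that the width condition cannot be omitted.

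## 1 Introduction

Decision Trees (DTs) and Random Forests are standard tools for tabular data, and such data are often incomplete. Correia, Peharz and de Campos [9] showed how to convert any DT into a *Generative Decision Tree* (GeDT), a joint density over the features and the class from which missing features can be integrated out. Their main theorem states that this density is $l_1$-consistent if (i) the number of leaves is $o(n/\log n)$ and (ii) the leaves shrink. Bayes consistency under every pattern of missing features follows, because marginalisation does not increase $l_1$ distance.

In practice, and in the experiments of [9], trees are grown until their leaves are pure. No sharper bound on the joint error can cover a single tree of this kind when the labels are noisy. Its density vanishes at every point for all classes but one, so its joint $l_1$ error is at least the Bayes error. A guarantee under missing features must therefore hold for the marginals while failing for the joint.

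In this paper, we give such a guarantee. A query with a missing feature is answered by many leaves, and we show that their errors cancel when their widths lie on different scales. This cancellation is geometric and needs no independence between the partition and the labels.

Our main result, Theorem 1, replaces condition (i) by two weaker conditions. Both hold for any tree with $o(n)$ leaves, so it contains the theorem of [9]. Both can also hold with $n$ leaves. Theorem 2 verifies all the conditions for Extremely Randomised Trees [10] in which each node scores its candidate splits on a bounded subsample. It assumes nothing about the data beyond the existence of a density. The model is exactly that of the theorem in [9], with no added smoothing or sample splitting.

## 2 Notation and Background

Let $X\in[0,1]^m$ be the features and $Y\in\{1,\dots,K\}$ the class. Their law $P^*$ has a density $p^*(x,y)$, with feature marginal $p^*(x)$. We observe $n$ i.i.d. samples with empirical law $P_n$. For a set $S$ of feature vectors, $|S|$ is its volume, $P^*(S,y)=P^*(S\times\{y\})$ and $P^*(S)=\sum_yP^*(S,y)$, and likewise for $P_n$. The function
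$$\omega(s)=\sup\{P^*(S):|S|\le s\}$$
is the integral of the decreasing rearrangement of $p^*(x)$. Hence it is continuous, nondecreasing and concave, with $\omega(0)=0$.

**Decision Trees.** A *box* is a product of intervals, and $w_j(B)$ is the width of a box $B$ along feature $j$. A DT recursively divides the cube by binary splits $x[j]<\tau$ versus $x[j]\ge\tau$ into boxes of positive volume. We identify nodes with their boxes. A forest consists of $T\ge1$ trees, where $T$ may depend on $n$. We write $A_t(x)$ for the leaf of tree $t$ containing $x$, and $\operatorname{avg}_t$ for the average over trees. The forest may be any measurable, possibly randomised, function of the data.

**Generative Trees and Forests.** As in [9, Theorem 2], we use maximum likelihood weights and class probabilities, and uniform feature densities in the leaves. The GeDT of tree $t$ and the mixture of all trees, called GeF$^+$ in [9], are
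$$p_t(x,y)=\frac{P_n(A_t(x),y)}{|A_t(x)|},\qquad p=\operatorname{avg}_t p_t .$$
A single GeDT is the case $T=1$.

**Missing Features.** A *pattern* is the set $o\subseteq[m]$ of observed features. For a function $g(x,y)$, let $g^o(x_o,y)$ be its integral over the other features. With $\|g\|=\sum_y\int|g|$, we have $\|g^o\|\le\|g\|$. The model predicts $\arg\max_y p^o(x_o,y)$. The ordinary GeF instead averages the conditionals $p_t(y\mid x_o)$, which are defined arbitrarily where their denominator vanishes.

## 3 Generative Decision Trees with Many Leaves

We start with a counterexample. It shows that shrinking leaves and a bound on their number cannot take us beyond $o(n)$ leaves, even if a feature is missing.

**Proposition 1.** *Let $m=K=2$ and $o=\{1\}$. For every $\varepsilon\in(0,1]$ there are a density and a DT learner with at most $\varepsilon n$ leaves, all of volume at least $1/n$ and diameter $O(n^{-1/2})$, whose GeDT is neither $l_1$-consistent nor Bayes consistent for $o$.*

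The leaves in this example are aligned with a common grid, so their errors reinforce each other along the missing feature. To measure alignment, fix the forest and a pattern $o$, and draw a *query pair* as follows. Take $X\sim P^*$. Obtain $X'$ by keeping $X_o$ and redrawing the other features from their conditional law. Independently, take two independent uniform tree indices $t,t'$. Put $A=A_t(X)$ and $A'=A_{t'}(X')$, and let $\Pr$ denote probability over $(t,t',X,X')$ only. Define
$$
\begin{aligned}
d_n(\gamma)&=\Pr\big(\operatorname{diam}A>\gamma\big),\\
v_n(\delta)&=\tfrac1n\operatorname{avg}_t\#\{\text{leaves of tree }t\text{ with volume}<\delta/n\},\\
c_n(o,L)&=\Pr\Big(|A|,|A'|\le \tfrac Ln\ \text{ and }\ \tfrac1L\le\tfrac{w_j(A)}{w_j(A')}\le L\text{ for some }j\in o\Big).
\end{aligned}
$$

**Theorem 1.** *Let $P^*$ have a density, let $o\subseteq[m]$, and let the forest be learned in any way. Assume that, almost surely,*

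- **(S)** *$d_n(\gamma)\to0$ for all $\gamma>0$;*
- **(V)** *$\lim_{\delta\to0}\limsup_n v_n(\delta)=0$;*
- **(W)** *$c_n(o,L)\to0$ for all $L\ge1$.*

*Then $\|p^o-p^{*o}\|\to0$ almost surely. If instead the conditions hold for the expectations of $d_n,v_n,c_n$, then $\mathbb E\|p^o-p^{*o}\|\to0$.*

All proofs are in the appendices. The shrinkage condition (S) is condition (ii) of [9]. The volume condition (V) and the width condition (W) take the place of condition (i).

**Corollary 1.** *If the trees have $o(n)$ leaves on average, then (V) and (W) hold for every pattern. In that case (S) alone gives $\|p-p^*\|\to0$.*

Taking $T=1$ recovers [9, Theorem 2] without its logarithm. Consistency of a marginal also transfers to classification.

**Corollary 2.** *Under the assumptions of Theorem 1, the predictor $\arg\max_y p^o(x_o,y)$ is Bayes consistent for $o$, in the same mode of convergence. The same is true when the pattern is random and features are missing at random, provided (W) holds for each pattern that occurs.*

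Unlike condition (i), condition (W) depends on the pattern. A single tree with many small leaves violates it for $o=[m]$, because then $A=A'$. The same tree can satisfy it for every other pattern.

The conditions also leave room for greedy use of all the labels. Let $m\ge2$, and let each tree draw an independent uniform vector $z\in[0,\sigma_n]^m$, where $\sigma_n\to\infty$. Build the tree in any way subject to two constraints, with fixed constants $\delta_0$ and $\Gamma$: each leaf has volume at least $\delta_0/n$, and its rescaled widths $e^{z_j}w_j$ are within a factor $\Gamma$ of each other. Then (V) is immediate. Moreover, $\log w_j(A)$ is within $\log\Gamma$ of $\frac1m\log|A|+\frac1m\sum_iz_i-z_j$, so
$$\mathbb E\,c_n([m],L)\le 1/T+O(1/\sigma_n).$$
Thus (S) and $T\to\infty$ give joint consistency, whatever the splitting criterion.

## 4 Handling Missing Values with Fully Grown Trees

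Ordinary random splitting produces enough variation in width without any constraint on the leaves. Fix integers $q,r\ge1$. A node with $N\ge2$ samples undergoes the following *random split*.

1. Draw $q$ candidate features from a fixed law that is invariant under permutations of $[m]$, for example uniformly without replacement. For each candidate, draw an independent threshold uniformly between the smallest and largest value of that feature in the node.
2. Draw $\min(r,N)$ of the node's samples without replacement.
3. Apply the candidate with the largest Gini or entropy gain on these samples, breaking ties uniformly. A candidate that leaves all of them on one side has gain zero.

This is the Extra-Trees rule [10] combined with subsampling at large nodes, a device that goes back to [7]. The constant $r$ may be arbitrarily large. For $q=1$ the subsample plays no role, and we obtain exactly the totally randomised trees of [10].

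Each tree begins as a *start tree* with at most $k_n=o(n)$ leaves. The start trees may be learned in any way, for instance by CART, or may consist of the root alone. Their leaves are then split recursively, with fresh randomness at every node, until each leaf has at most one sample.

**Theorem 2.** *Let $m\ge2$, let $P^*$ have any density, and grow the trees as above. Then $\mathbb E\|p^o-p^{*o}\|\to0$*

- **(a)** *for every $o\ne[m]$ and any number of trees, including $T=1$;*
- **(b)** *for $o=[m]$, if $T\to\infty$.*

*The same holds when splitting stops at pure nodes, provided $\max_yp^*(y\mid X)<1$ almost surely.*

**Corollary 3.** *In the setting of Theorem 2, the expected risks of the GeDT, GeF and GeF$^+$ predictors converge to the Bayes risk for each of the $2^m-1$ incomplete patterns, for any number of trees. If $T\to\infty$, the GeF$^+$ predictor is also Bayes consistent on complete inputs.*

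Part (a) cannot include the complete pattern. Take $q=1$, start from the root, and let a binary $Y$ be independent of $X$, with minority probability $\pi\in(0,1/2)$. The partition is then independent of the labels, so a single tree has expected risk $2\pi(1-\pi)>\pi$ on complete inputs for every $n$. If any one feature is hidden, the risk of the same tree tends to $\pi$.

## 5 Related Work

The theorem of [9] rests on the theory of data-dependent histograms of Lugosi and Nobel [14], which requires $o(n)$ cells and a subexponential growth function. Later consistency results for generative forests [17] and conditional density trees [1] also keep the number of leaves sublinear.

Deep trees have mainly been studied as members of regression forests on complete inputs. Consistency is known under subsampling [15, 16], and honest trees and forests are treated in [5]. The closest result to Theorem 2(b) is that of Arnould, Boyer and Scornet [2]. They prove consistency of infinite interpolating median forests, whose splits ignore the labels, for uniform features and smooth regression functions. The idea that differently shaped cells let a deep forest average over many samples goes back to Lin and Jeon [12]. With one feature there is no such variety of shapes, and Chetverikov, Shaikh and Wilhelm [8] show that deep forests are then inconsistent.

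Integrating out coordinates is a classical way to reduce variance in kernel regression [13]. For trees, prediction from a subset of the features is studied in [4], and learning with missing values in [11]. We know of no earlier result showing that marginalisation makes a single interpolating tree consistent, or giving a criterion for $l_1$-consistency that covers arbitrary label-dependent trees with a linear number of leaves.

Several of our tools adapt known ideas. Lemma 1 extends to trees the counting of interval partitions by their cell counts used in [14]. Lemma 2 contracts paths into differences of boxes, as in box-decomposition trees [3]. The near-orthogonality of mean-zero functions on different scales is a standard principle of Littlewood–Paley theory.

## 6 Conclusion

GeDTs and GeFs do not need few leaves to be consistent. It is enough that the leaves shrink, that few are tiny, and that the small leaves answering a query differ in width. Missing features allow a single fully grown tree to meet these conditions. Theorem 1 applies to CART and to Extra-Trees scored on entire nodes, but we have not verified its conditions for the fully grown versions of those learners. We also leave rates of convergence open.

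## Broader Impact

The results support an existing way of predicting from incomplete records. They are asymptotic, assume complete training data, and give no protection when values are missing not at random.

## Appendix A Theoretical Results

Throughout the appendices, $c$ denotes positive constants that depend only on $m,K,q,r$.

To prove Theorem 1, we group the leaves into few boxes on which the empirical masses are accurate. We then show that the fluctuations inside these boxes cancel. The first part needs two lemmas.

### A.1 Separated families

A finite family of boxes is *separated* if its members lie in distinct leaves of some DT. Disjoint nodes of a tree are separated, and deleting or shrinking members preserves the property. Let
$$\Delta_n(k)=\sup\sum_{B\in\mathcal F}\sum_y|P_n(B,y)-P^*(B,y)|,$$
where the supremum is over separated families $\mathcal F$ with at most $k$ members.

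**Lemma 1.** *There is a function $\psi(\varepsilon)=c\,\varepsilon^{1/3}$ such that, for $\varepsilon\in(0,1]$, we have $\mathbb E\Delta_n(\varepsilon n)\le\psi(\varepsilon)$ and, almost surely, $\limsup_n\Delta_n(\varepsilon n)\le\psi(\varepsilon)$.*

*Proof.* Let $k=\lfloor\varepsilon n\rfloor$; the case $k=0$ is trivial. In a tree separating $\mathcal F$, remove every split that has members on only one side, keeping the subtree on that side. This leaves exactly one leaf per member. With $2m$ more splits per leaf, allowing weak inequalities and empty cells, each member becomes a leaf. We may pad the tree to $\ell=(2m+1)k$ leaves.

The way this tree distributes $n$ given points is determined by its shape, its split features and the number of points in each leaf. Indeed, these numbers determine how many points each node sends left, and hence which ones. The sum defining $\Delta_n$ equals $(P_n-P^*)g$ for a $\{-1,0,1\}$-valued function $g$ of the leaf and the class. On any $n$ samples, such functions take at most
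$$M=(4m3^K)^\ell\binom{n+\ell}{\ell}$$
vectors of values, and $\log M\le cn\varepsilon\log(e/\varepsilon)$. Symmetrisation and the maximal inequality for finitely many Rademacher sums [6] give $\mathbb E\Delta_n(k)\le2\sqrt{2\log M/n}\le c\varepsilon^{1/3}$.

Changing one sample changes $\Delta_n$ by at most $2/n$. By the bounded differences inequality [6], it exceeds its mean by $s$ with probability at most $e^{-ns^2/2}$. The Borel–Cantelli lemma finishes the proof. ∎

**Lemma 2.** *Let $R\ge4$ and $n\ge R^2$. For every DT there are a separated family $\mathcal C$ of at most $7mn/R$ boxes, and sets $D^+\supseteq D$ for $D\in\mathcal C$, such that:*

1. *the sets $D^+$ are unions of leaves and partition the cube;*
2. *$|D|\ge(1-2/R)|D^+|$, and $w_j(A)\le2w_j(D)$ for every leaf $A\subseteq D^+$ and every $j$;*
3. *if $D$ is not a leaf, then $|D^+|<R^2/n$.*

*Proof.* Call a node *big* if its volume is at least $R^2/n$; the root is big. Call a child of a big node a *sliver* if its volume is below $R/n$. A big node has at most one sliver child.

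Let $\mathcal M$ consist of the big leaves and of those children of big nodes that are neither big nor slivers. Its members and the slivers partition the cube, and $\#\mathcal M\le n/R$. Put each member of $\mathcal M$ into $\mathcal C$, with $D^+=D$.

The big nodes together with $\mathcal M$ form a tree with leaf set $\mathcal M$. Its one-child nodes are the parents of slivers. They form at most $2n/R$ maximal paths, since each path ends just above a different leaf or two-child node. Cut each path into segments, closing a segment as soon as its slivers have total volume at least $R/n$. There are at most $3n/R$ segments, each with sliver volume below $2R/n\le R^2/n$.

Consider a segment with top node $B=\prod_iB_i$, and let $B'=\prod_iB'_i$ be the non-sliver child of its last node. Then $|B'|/|B|\ge1-2/R$. For each feature $j$ and each side, lower or upper, let $D^+$ be the union of the slivers that the segment cuts off on that side, if there are any. Their $j$-th sides tile an interval $I$, and their cross-sections lie between those of $B'$ and $B$. Hence
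$$D:=I\times\prod_{i\ne j}B'_i\ \subseteq\ D^+\ \subseteq\ I\times\prod_{i\ne j}B_i .$$
Add these boxes $D$ to $\mathcal C$. The ratio of the inner box to the outer box, in volume and in each width, is at least $1-2/R\ge1/2$. Properties 1–3 follow, and $\#\mathcal C\le n/R+6mn/R$.

Finally, replace each segment by at most $2m$ splits along the faces of $B'$. The resulting tree separates $\mathcal C$. ∎

### A.2 Proof of Theorem 1

We treat both modes of convergence together. In the almost sure case, fix an outcome on which the assumptions hold and Lemma 1 holds for all rational $\varepsilon$, and let $\operatorname{Lim}Z_n=\limsup_n Z_n$. In the other case, let $\operatorname{Lim}Z_n=\limsup_n\mathbb EZ_n$.

The leaves of volume below $\delta/n$ have average total volume at most $\delta v_n(\delta)$. Concavity of $\omega$ and (V) therefore give
$$\lim_{\delta\to0}\operatorname{Lim}\Pr(|A|<\delta/n)=0.\tag{1}$$

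Fix a rational $\varepsilon\in(0,1)$. Choose $\delta\in(0,1)$ with $\operatorname{Lim}v_n(\delta)\le\varepsilon^2$, and set
$$\Lambda=\frac1{\delta\varepsilon^2},\qquad R=\frac{7m\Lambda}{\varepsilon},\qquad \rho=\omega(\varepsilon)+\psi(\varepsilon)+2\varepsilon .$$
Apply Lemma 2 to each tree $t$. This gives a family $\mathcal C_t$ of at most $\varepsilon n$ boxes. The uncovered part $W_t$ of the cube has volume at most $2/R\le\varepsilon/\Lambda$. Call a box of $\mathcal C_t$ *composite* if it is not a leaf.

Let $\Pi_tg$ equal the Lebesgue average of $g(\cdot,y)$ on each box of $\mathcal C_t$, and zero on $W_t$. The operator $\Pi_t$ does not increase $\|\cdot\|$.

**Step 1: truncation.** Let $G_t$ be the union of the leaves with $P_n(A)>\Lambda|A|$, so that $|G_t|\le\varepsilon$. Each of these leaves has volume below $\delta/n$ or contains more than $\varepsilon^{-2}$ samples. If there are $k_t$ of them, then $\operatorname{avg}_tk_t\le n(v_n(\delta)+\varepsilon^2)$. Distinguishing $k_t\le\varepsilon n$ from $k_t>\varepsilon n$ gives
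$$P_n(G_t)\le\omega(\varepsilon)+\Delta_n(\varepsilon n)+k_t/(\varepsilon n).$$
Put $h_t=p_t\mathbb 1_{G_t^c}$. Then $\sum_yh_t(x,y)\le\Lambda$, $\|p_t-h_t\|=P_n(G_t)$, and
$$\operatorname{Lim}\operatorname{avg}_tP_n(G_t)\le\rho.\tag{2}$$

**Step 2: the boxes inherit (S) and (W).** Let $D\in\mathcal C_t$ and $D'\in\mathcal C_{t'}$ be the boxes containing $X$ and $X'$. Events involving them include the requirement that they exist. If $D$ is a leaf, then $D=A$. If $D$ is composite and $|A|\ge\delta'/n$, then $A\subseteq D^+$, and Lemma 2 gives $|A|<R^2/n$ and
$$2\ \ge\ \frac{w_j(A)}{w_j(D)}\ \ge\ \frac{|A|}{2^{m-1}|D|}\ \ge\ \frac{\delta'}{2^mR^2}.$$
For $\eta\in(0,1)$, let $E_j(\eta)$ be the event that $D$ and $D'$ are composite and $\eta\le w_j(D)/w_j(D')\le1/\eta$. Apply (S) and (W) for fixed $\delta'$, and then let $\delta'\to0$ using (1). For all $\gamma>0$, all $\eta$ and all $j\in o$, we obtain
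$$\operatorname{Lim}\Pr(\operatorname{diam}D>\gamma)=0,\qquad\operatorname{Lim}\Pr(E_j(\eta))=0.\tag{3}$$

**Step 3: the box averages are accurate.** Let $b_t=\|(\Pi_tp^*-p^*)\mathbb 1_{W_t^c}\|$. Take a continuous $g$, and let $\operatorname{osc}_g(\gamma)$ be the largest oscillation of any $g(\cdot,y)$ over distance $\gamma$. A box of diameter above $\gamma$ contributes at most $2P^*(D)$ to $b_t$. The other boxes together contribute at most $2\|p^*-g\|+K\operatorname{osc}_g(\gamma)$. Continuous functions are dense in $L^1$, so (3) yields
$$\operatorname{Lim}\operatorname{avg}_tb_t=0.\tag{4}$$

Next, let $a_t=\|\Pi_tp_t-\Pi_tp^*\|$. As $D^+$ is a union of leaves, $\int_{D^+}p_t(x,y)\,dx=P_n(D^+,y)$. Also $D^+\setminus D\subseteq W_t$. Therefore
$$a_t\le\|p_t\mathbb 1_{W_t}\|+P_n(W_t)+\Delta_n(\varepsilon n).$$
Here $\|p_t\mathbb 1_{W_t}\|\le P_n(G_t)+\varepsilon$. Since $W_t$ is the complement of the union of $\mathcal C_t$, we also have $P_n(W_t)\le\omega(\varepsilon)+\Delta_n(\varepsilon n)$. Hence
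$$\operatorname{Lim}\operatorname{avg}_ta_t\le3\rho.\tag{5}$$

**Step 4: isolating the fluctuations.** Call a composite box *active* if $P^*(D)\ge\varepsilon|D|$. Let $f_t=h_t-\Pi_th_t$ on active boxes, and $f_t=0$ elsewhere.

The function $h_t-\Pi_th_t$ vanishes on boxes that are leaves. Its norm on $W_t$ is at most $\varepsilon$. Its norm on the inactive composite boxes is at most twice their $p_t$-mass, hence at most $2\varepsilon+2a_t$. Now write
$$p_t-p^*-f_t=(p_t-h_t)+(h_t-\Pi_th_t-f_t)+\Pi_t(h_t-p_t)+\Pi_t(p_t-p^*)+(\Pi_tp^*-p^*).$$
The norm of the right side is at most $2P_n(G_t)+3\varepsilon+3a_t+\omega(\varepsilon)+b_t$. By (2), (4) and (5),
$$\operatorname{Lim}\|p^o-p^{*o}\|\le13\rho+\operatorname{Lim}\|\operatorname{avg}_tf_t^o\|.\tag{6}$$

**Step 5: the fluctuations cancel.** Fix $y$ and drop it from the notation. On an active box $D$, let $\mathsf A_j$ denote averaging over its $j$-th side. Define
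$$f_{D,j}=\mathsf A_1\cdots\mathsf A_{j-1}h_t-\mathsf A_1\cdots\mathsf A_jh_t\quad\text{on }D,$$
and $f_{D,j}=0$ outside $D$. With $f_{t,j}=\sum_Df_{D,j}$, summed over the active boxes of tree $t$, we have $f_t=\sum_jf_{t,j}$. We use three properties.

- $|f_{D,j}|\le\Lambda$.
- $f_{D,j}$ integrates to zero along every line in direction $j$.
- There is a set $Z_{D,j}$ of at most $M=2\Lambda R^2+2$ numbers such that, with the other coordinates fixed, $f_{D,j}$ is constant in $x[j]$ on every interval avoiding $Z_{D,j}$.

For the last property, note that a leaf on which $h_t\ne0$ contains a sample, and so has volume at least $1/(\Lambda n)$. At most $\Lambda R^2$ such leaves lie in $D^+$. Take for $Z_{D,j}$ their endpoints in direction $j$, together with those of $D$.

If $j\notin o$, the second property gives $f_{t,j}^o=0$. Let $j\in o$. Let $U,U'$ be uniform points of the cube that share the coordinates in $o$ and are otherwise independent. Then
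$$\int(\operatorname{avg}_tf^o_{t,j})^2\,dx_o=\operatorname{avg}_{t,t'}\sum_{D,D'}\mathbb E_{U,U'}\big[f_{D,j}(U)f_{D',j}(U')\big],\tag{7}$$
where $D$ and $D'$ range over the active boxes of trees $t$ and $t'$.

Consider first the terms with $w_j(D')<\eta w_j(D)$. If the $j$-th side of $D'$ avoids $Z_{D,j}$, integrating over the shared coordinate $j$ gives zero. Otherwise the integrand vanishes unless $U\in D$, $U'\in D'$ and $U[j]$ is within $\eta w_j(D)$ of $Z_{D,j}$. The boxes $D'$ are disjoint, so for fixed $D$ these terms sum in absolute value to at most $2M\eta\Lambda^2|D|$. Summing over $D$ gives at most $2M\eta\Lambda^2$. The same bound holds with $D$ and $D'$ exchanged.

The remaining terms of (7) total at most $\Lambda^2$ times the probability that $(t,t',U,U')$ satisfies $E_j(\eta)$ with both boxes active. The law of $(X,X')$ has density
$$\chi(x,x')=p^*(x)p^*(x')/p^*(x_o)$$
with respect to that of $(U,U')$, and $\chi>0$ almost everywhere on $\{p^*(x)p^*(x')>0\}$. Inside the active boxes, the set $\{p^*(x)=0\}$ has volume at most $b_t/\varepsilon$, because $\sum_y\Pi_tp^*\ge\varepsilon$ there. For any $s>0$, the probability in question is thus at most
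$$\frac2\varepsilon\operatorname{avg}_tb_t+\frac1s\Pr(E_j(\eta))+\mathbb P\big(0<\chi(U,U')<s\big).$$
Its $\operatorname{Lim}$ is zero, by (3), (4) and $s\to0$.

The $\operatorname{Lim}$ of (7) is therefore at most $4M\Lambda^2\eta$. Since $M$ and $\Lambda$ do not depend on $\eta$, it is zero. By the Cauchy–Schwarz inequality and summation over $j$ and $y$, the last term of (6) vanishes. Letting $\varepsilon\to0$ proves the theorem. ∎

### A.3 Proofs of Corollaries 1 and 2 and Proposition 1

*Proof of Corollary 1.* If the average number of leaves is $k$, then $v_n(\delta)\le k/n$ and $c_n(o,L)\le\omega(Lk/n)$. ∎

*Proof of Corollary 2.* If $\hat y$ maximises $p^o(x_o,\cdot)$, then
$$\max_yp^{*o}(x_o,y)-p^{*o}(x_o,\hat y)\le\sum_y|p^o(x_o,y)-p^{*o}(x_o,y)|.\tag{8}$$
The left side integrates to the excess risk. When features are missing at random, the probability of pattern $o$ given $(X,Y)$ is a function of $X_o$ with values in $[0,1]$. The excess risk is then obtained by weighting the left side of (8) with this function, integrating, and summing over the patterns that occur. ∎

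*Proof of Proposition 1.* Put $\alpha=2/\varepsilon$. Let $X$ be uniform, and let $Y$ be independent of $X$ with $P^*(Y=1)=\pi=\frac12-\frac18e^{-\alpha}$. Divide the square into a $k\times k$ grid, where $k=\lfloor\sqrt{n/\alpha}\rfloor$. In each grid cell, let $Z_-$ and $Z_+$ be the number of class-1 samples minus the number of class-2 samples in its left and right half along feature 1. Split the cell into these halves exactly when $Z_->Z_+$. The leaves have the stated number and sizes.

If $x[1]$ lies in the left half of a column, then
$$p^o(x[1],1)-p^o(x[1],2)=\frac kn\sum_{\text{cells of the column}}\big(Z_-+Z_++\max(Z_--Z_+,0)\big).$$
A cell contains exactly one sample with probability tending to $\alpha e^{-\alpha}$, and then $Z_--Z_+$ is a fair sign. So the mean of the display has limit inferior at least $2\pi-1+e^{-\alpha}/2>0$.

Resampling one observation changes the display by at most $4k/n$, and changes it at all with probability at most $2/k$. The Efron–Stein inequality [6] bounds its variance by $16k/n\to0$. On half of the feature space, the GeDT thus predicts the minority class with probability tending to one. Its expected excess risk has limit inferior at least $(1-2\pi)/2$, and by (8) so does its expected $l_1$ error. ∎

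## Appendix B Fully Grown Trees

We prove Theorem 2 by verifying (V), (S) and (W) in expectation. Here $\mathbb P$ covers the data, the forest and the query pair. For a nonempty node $B$, let $B^\circ$ be the bounding box of its samples.

Almost surely the samples have distinct coordinates. Each random split then creates two nonempty children, and each tree has fewer than $n$ random splits. A candidate threshold at relative position $\xi$ in $B^\circ$ gives children of volumes at least $\xi|B^\circ|$ and $(1-\xi)|B^\circ|$. Hence, given everything generated before $B$ is split,
$$\mathbb E\,\#\{\text{children of }B\text{ with volume}<a\}\le2qa/|B^\circ|.\tag{9}$$

### B.1 The volume condition

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ such that, with probability tending to one, every separated family of boxes, each of volume at most $\delta/n$ and containing at least two samples, has at most $\varepsilon n$ members.*

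*Proof.* Choose $\Lambda$ with $P^*(p^*(X)>\Lambda)<\varepsilon/2$. With probability tending to one, at most $\varepsilon n/2$ samples have $p^*(x)>\Lambda$. A family with more than $\varepsilon n$ members then has $k=\lceil\varepsilon n/2\rceil$ members that each contain a pair of samples with $p^*(x)\le\Lambda$. As in Lemma 1, a tree with $k$ leaves separates these members. There are at most $(4m)^k$ choices $\sigma$ of its shape and features, and at most $n^{2k}$ choices of sample indices.

Let $\Omega_\sigma$ be the set of configurations $(x_i,x_i')_{i\le k}$, one pair per leaf, in which at each internal node all points on the left precede all points on the right in that node's feature. For fixed $\sigma$ and indices, the probability of such a family is at most $\Lambda^{2k}(\delta/n)^{k/2}I_\sigma$, where
$$I_\sigma=\int_{\Omega_\sigma}\prod_{i\le k}\prod_{j\le m}|x_i[j]-x_i'[j]|^{-1/2}.$$
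For $k=1$ this integral is $(8/3)^m$. Confining one feature of all $2k$ points to an interval of length $s$ multiplies it by $s^{3k/2}$.

Suppose the root has subtrees $\sigma_1,\sigma_2$ with $k_1,k_2$ leaves, and put $a=3k_1/2$ and $b=3k_2/2$. Integrating over the largest value $s$ of the root feature on the left gives
$$I_\sigma=I_{\sigma_1}I_{\sigma_2}\int_0^1as^{a-1}(1-s)^b\,ds=I_{\sigma_1}I_{\sigma_2}\frac{\Gamma(a+1)\Gamma(b+1)}{\Gamma(a+b+1)}.$$
By induction, $I_\sigma=c^k/\Gamma(3k/2+1)$. Since $\Gamma(z+1)\ge(z/e)^z$, the union bound is at most $(c\Lambda^2\delta^{1/2}\varepsilon^{-3/2})^k$. This tends to zero for small $\delta$. ∎

Take $\varepsilon,\delta$ as in Lemma 3. We count the leaves of volume below $\delta'/n$ in three groups.

- At most $k_n$ are leaves of the start tree.
- Some are created by a random split of a node with $|B^\circ|\le\delta/n$. With probability tending to one, there are at most $\varepsilon n$ maximal such nodes. Their bounding boxes then have total volume at most $\varepsilon$, and contain at most $n(\omega(\varepsilon)+\Delta_n(\varepsilon n))$ samples. This also bounds the number of leaves in the group.
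- By (9), the expected number of the others is at most $2qn\delta'/\delta$.

Letting $n\to\infty$, then $\delta'\to0$, then $\varepsilon\to0$ proves (V). It also holds after any pruning, since a leaf of the pruned tree contains a leaf of the full tree.

### B.2 The shrinkage condition

Consider a node with at least $N_0=2^{m+1}r$ samples. Halve $B^\circ$ along every feature, and let $O$ be the most populated of the $2^m$ parts. All scored samples lie in $O$ with probability at least $2^{-(m+1)r}$. Whatever the candidate features, with probability $4^{-q}$ every threshold lies in the quarter of its range that adjoins the midpoint on the side away from $O$. When both events occur, all gains vanish and the chosen feature is uniform. Thus, for each $j$, with probability at least $c_0=2^{-(m+1)r}4^{-q}/m$, the bounding boxes of both children have $j$-th width at most $\frac34w_j(B^\circ)$.

Now stop the growth $d$ levels below the start tree, and let $B$ be the resulting leaf containing $X$. There are at most $k=2^dk_n=o(n)$ leaves, so $\mathbb E\Delta_n(k)\to0$. The leaves with fewer than $N_0$ samples have total empirical mass $o(1)$, and the bounding boxes have total empirical mass one. With probability tending to one, $B$ therefore has at least $N_0$ samples and $X\in B^\circ$. Applying the previous paragraph $d$ times and using Markov's inequality,
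$$\limsup_n\mathbb P\big(w_j(B^\circ)>\beta\big)\le(1-c_0/4)^d/\beta.$$

It remains to pass from $B^\circ$ to $B$. Fix $\gamma>\beta>0$. Let $F_x$ be the conditional law of feature $j$ given the other coordinates of $x$, and put
$$S_\beta=\{x:F_x((x[j]+\beta,\,x[j]+\gamma])\ge\beta\}.$$
An atomless law $F$ on the line satisfies $F((s,s+\gamma])>0$ for $F$-almost every $s$. Hence $P^*(S_\beta)\to1$ as $\beta\to0$.

For a leaf with $w_j(B^\circ)\le\beta$, let $B^\uparrow$ be the part of $B$ beyond the upper end of $B^\circ$ in direction $j$. Consider the points of $B^\circ\cap S_\beta$ that are more than $\gamma$ below the upper face of $B$. On every line in direction $j$ through such a point, $B^\uparrow$ has conditional mass at least $\beta$. These points therefore have mass at most $P^*(B^\uparrow)/\beta$. The boxes $B^\uparrow$ are separated and contain no samples, so their total mass is at most $\Delta_n(k)$.

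The probability that this face is more than $\gamma$ away from $X$ thus has limit superior at most $1-P^*(S_\beta)+(1-c_0/4)^d/\beta$. The same bound holds for the final leaf, which lies in $B$. Let $d\to\infty$ and then $\beta\to0$. Treating all $2m$ faces alike proves (S) for the full tree.

We record a consequence. A node of volume at most $H/n$ that contains a leaf of volume at least $\delta/n$ has at most $H/\delta$ times its diameter. By (1) and (S), for all fixed $H$ and $\gamma$,
$$\mathbb P\big(X\text{ lies in a node of tree }t\text{ with volume}\le H/n\text{ and diameter}>\gamma\big)\to0.\tag{10}$$

Suppose now that splitting stops at pure nodes. At most $n/H$ leaves have volume above $H/n$, and each contains samples of at most one class. Hence
$$\mathbb E\big[(1-\max_yp^*(y\mid X))\,\mathbb 1\{|A|>H/n\}\big]\le\mathbb E\Delta_n(n/H)\le\psi(1/H).$$
If $\max_yp^*(y\mid X)<1$ almost surely, it follows that $\mathbb P(|A|>H/n)\to0$ as $H\to\infty$, uniformly in $n$. Together with (10), this proves (S) for these trees too.

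### B.3 An idealised sequence of splits

Let $\mu$ be a law on $(0,1)$ with density at most $q$. Fix a box $B_0$ and a point $x\in B_0$. In the *ideal chain*, $B_i$ is split along a uniform feature at an independent relative position $u\sim\mu$, and $B_{i+1}$ is the part containing $x$.

**Lemma 4.** *Let $h>0$ and $0<a\le e^{-h}|B_0|$, and let $\tau$ be the first index with $|B_\tau|\le a$. Then*
$$\mathbb E\sum_{i<\tau}(a/|B_i|)^{1/4}\le c.\tag{11}$$
*Moreover, for $m\ge2$, $\ell\ge1$, any feature $j$ and any real $s$,*
$$\mathbb P\big(|B_\tau|\ge ae^{-\ell},\ |\log w_j(B_\tau)-s|\le\ell\big)\le\varphi(h,\ell),\tag{12}$$
*where the function $\varphi$ depends only on $m$ and $q$, and $\varphi(h,\ell)\to0$ as $h\to\infty$.*

*Proof.* Each step multiplies the volume by $u$ or $1-u$. Given the past, the decrease in log-volume has mean at most $\mathbb E[-\log\min(u,1-u)]\le2q$, and it is at least $1/(4q)$ with probability at least $1/2$. The expected number of steps started while the log-volume lies in a given interval of length $\ell\ge1$ is therefore at most $2(4q\ell+1)\le10q\ell$. Summing over unit intervals gives (11).

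For (12), run the chain in continuous time, splitting each feature at the times of its own Poisson process of rate one. Let $S$ be the total decrease of $\log w_j$, and $S'$ that of the sum of the other log-widths. These processes are independent. Each has holding times independent of its jump sizes, and the bounds above apply to its jumps.

The event in (12) implies that, at some common time, $S$ and $S'$ lie in deterministic intervals $I$ and $I'$. These have lengths $2\ell$ and $3\ell$, and their left endpoints sum to $\log(|B_0|/a)-2\ell$. Let $\theta,\theta'$ be the first times at which the processes reach or exceed these endpoints. On the event, $|\theta-\theta'|$ is at most the sum of the times spent in $I$ and $I'$. This sum has mean at most $50q\ell$, so it exceeds $z$ with probability at most $50q\ell/z$.

One of the two left endpoints is at least $g=h/2-\ell$, which we may assume positive. By Markov's inequality, the number $\nu$ of jumps needed to reach it is less than $k$ with probability at most $2qk/g$. Condition on the jump sizes of this process and on the whole other process. The passage time is then Gamma distributed with shape $\nu$ and rate at most $m$, so its density is at most $m/\sqrt\nu$. The probability in (12) is thus at most
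$$\frac{50q\ell}{z}+\frac{2qk}{g}+\frac{2mz}{\sqrt k}.$$
Take $k=\lceil\sqrt g\,\rceil$ and $z=g^{1/8}$. ∎

### B.4 The width condition

Assume that $o\ne[m]$ or $T\to\infty$. We prove (W) for the full trees and for any pruning of them. Fix $L\ge1$, $j\in o$ and $\varepsilon>0$. Call the event in the definition of $c_n(o,L)$, for this $j$, a *collision*.

By (1), choose $\delta\in(0,1)$ with $\limsup_n\mathbb P(|A|<\delta/n)\le\varepsilon$; the same bound holds for $A'$. Choose $\lambda\in(0,1)$ with $P^*(p^*(X)<\lambda)\le\varepsilon$. Take constants $L\le H_0<H_1<H_2<H_3$, with $H_0$ so large that $2\lambda^{-1}H_0^{-1/4}\le1/4$ and $\lambda H_0/2\ge r+1$.

On the path of $X$ in the full tree $t$, let $B_{\rm in}$ and $B_{\rm out}$ be the first nodes with volume at most $H_3/n$ and $H_0/n$, respectively. Define $B'_{\rm out}$ in the same way for $X'$ and $t'$. Suppose there is a collision and $|A|,|A'|\ge\delta/n$. Then these nodes exist, and the widths of $B_{\rm out}$ and $B'_{\rm out}$ are between $1$ and $H_0/\delta$ times those of $A$ and $A'$. With $\ell=1+\log(LH_0/\delta)$, we get
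$$|B_{\rm out}|\ge e^{-\ell}H_0/n,\qquad|\log w_j(B_{\rm out})-\log w_j(B'_{\rm out})|\le\ell.\tag{13}$$
We will couple the path from $B_{\rm in}$ to $B_{\rm out}$ with an ideal chain, after excluding four events.

**Event 1: $B_{\rm in}$ belongs to the start tree.** Nodes of the start tree with volume at most $H_3/n$ cover a volume of at most $2k_nH_3/n$. The probability tends to zero.

**Event 2: $t=t'$ and $X'\in B_{\rm in}$.** The probability is at most $1/T$. If $o\ne[m]$, it tends to zero for any $T$, by (10) and because $X'\ne X$ almost surely. This is the only place where the missing feature is used.

**Event 3: $B_{\rm in}$ is created by a random split and $|B_{\rm in}|<H_1/n$.** Its parent $B$ has $|B|>H_3/n$. By (9), children of volume below $H_1/n$ whose parents satisfy $|B^\circ|>H_2/n$ have expected total volume at most $2qH_1^2/H_2$.

For the other parents, take the maximal nonempty nodes with $|B|>H_3/n$ and $|B^\circ|\le H_2/n$. There are at most $n/H_3$ of them. They have the same empirical mass as their bounding boxes, whose total volume is at most $H_2/H_3$. Their $P^*$-mass is thus at most $\omega(H_2/H_3)+2\Delta_n(n/H_3)$. So Event 3 has probability at most
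$$e_3=\omega(2qH_1^2/H_2)+\omega(H_2/H_3)+2\psi(1/H_3).$$

**Event 4: some node $B\ni X$ of tree $t$ with $H_0<n|B|\le H_3$ is irregular.** Here $B$ is *regular* if, for all boxes $C\subseteq B$,
$$\sum_y\big|P_n(C,y)-p^*(X,y)|C|\big|\le2(n|B|)^{-1/4}|B|.\tag{14}$$

First consider nodes for which $\sum_y|P_n(C,y)-P^*(C,y)|>(n|B|)^{-1/4}|B|$ for some box $C\subseteq B$. Among those with $v<n|B|\le2v$, take the maximal ones. There are at most $n/v$, and their boxes $C$ are separated. Their total volume is therefore at most $(2v)^{1/4}\Delta_n(n/v)$. Summing over $v=H_0,2H_0,4H_0,\dots$ and using Lemma 1 gives expected volume at most $cH_0^{-1/12}$.

For any other node, (14) holds provided that
$$\sum_y\int_B|p^*(z,y)-p^*(X,y)|\,dz\le H_3^{-1/4}|B|.\tag{15}$$
Let $0<3\beta<H_3^{-1/4}$, choose a continuous $g$ with $\|p^*-g\|\le\beta^2$, and put $e(z)=\sum_y|p^*(z,y)-g(z,y)|$. The set $\{e>\beta\}$ has volume at most $\beta$. So does the union of the nodes on which the average of $e$ exceeds $\beta$, as one sees by taking the maximal such nodes. For $X$ outside both sets, the left side of (15) is at most $(2\beta+K\operatorname{osc}_g(\operatorname{diam}B))|B|$.

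By (10), the probability that (15) fails for some relevant node has limit superior at most $\omega(2\beta)$. Since $\beta$ is arbitrary, Event 4 has probability at most $\omega(cH_0^{-1/12})+o(1)$.

**The coupling.** Condition on the data, the start trees, the query pair, and all splits of the forest except those at and below $B_{\rm in}$ in tree $t$. This amounts to growing that subtree last. Suppose that $B_{\rm in}$ exists, that $p^*(X)\ge\lambda$, and that Events 1–3 do not occur. Then $B'_{\rm out}$ is already determined, $|B_{\rm in}|\ge H_1/n$, and the subtree is grown with fresh randomness.

Let $\pi=p^*(\cdot\mid X)$. Define an *ideal split* by the rule of Section 4, with thresholds uniform over the entire sides of the cell, and with $r$ independent uniform points carrying independent labels from $\pi$. The law of the chosen feature and relative position does not depend on the cell, and it is invariant under permutations of the features. The feature is therefore uniform and independent of the position. The position is one of $q$ uniform candidates, so its law $\mu$ has density at most $q$. Hence Lemma 4 applies.

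At a regular node $B$ with $n|B|>H_0$, put $\kappa=2\lambda^{-1}(n|B|)^{-1/4}\le1/4$. Dividing (14) by $p^*(X)|B|$ gives three facts.

- The node contains $N\ge\lambda n|B|/2\ge r+1$ samples.
- Empty sub-boxes have relative volume at most $\kappa$, so $B^\circ$ covers all but a fraction $2\kappa$ of each side of $B$.
- For each box $C\subseteq B$, we have $\sum_y\big|P_n(C,y)/P_n(B)-\pi(y)|C|/|B|\big|\le2\kappa$.

By the second fact, the actual and ideal candidates can be coupled to agree except with probability $2q\kappa$. The candidates cut $B$ into at most $2^q$ boxes, and their gains depend only on the box and class of each scored sample. Passing to sampling with replacement costs at most $r^2/N$ in total variation. By the third fact, replacing the $r$ samples by ideal ones then costs at most $r2^q\kappa$. The actual and ideal splits are therefore within total variation distance $c\lambda^{-1}(n|B|)^{-1/4}$.

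Start the actual path and the ideal chain at $B_{\rm in}$, with $x=X$ and $a=H_0/n$. Couple their splits maximally while they agree and the current node is regular with volume above $a$. Afterwards, continue them independently. By (11), the probability that a coupled step fails is at most $c\lambda^{-1}H_0^{-1/4}$. If no coupled step fails and Event 4 does not occur, then $B_{\rm out}=B_\tau$. In that case (13) implies the event in (12), with $h=\log(H_1/H_0)$ and $s=\log w_j(B'_{\rm out})$.

Collecting the bounds, the probability of a collision has limit superior at most
$$3\varepsilon+e_3+\omega(cH_0^{-1/12})+c\lambda^{-1}H_0^{-1/4}+\varphi\big(\log(H_1/H_0),\ell\big).$$
The number $\ell$ does not depend on $H_1,H_2,H_3$. Let $H_3,H_2,H_1,H_0$ tend to infinity in this order, and then let $\varepsilon\to0$. Summing over $j\in o$ proves (W). Theorem 2 now follows from Theorem 1. ∎

### B.5 Proof of Corollary 3

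For GeDTs and GeF$^+$, combine Theorem 2 with (8). For GeFs, the triangle inequality gives
$$\int p^*(x_o)\sum_y|p_t(y\mid x_o)-p^*(y\mid x_o)|\,dx_o\le2\|p_t^o-p^{*o}\|.$$
By convexity and the argument of (8), the excess risk of the averaged conditionals is at most $2\operatorname{avg}_t\|p_t^o-p^{*o}\|$. Its expectation tends to zero by Theorem 2(a), applied to one uniformly chosen tree of the forest. ∎
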